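# Differentially Private Contrastive Learning via Erasable Nearest-Neighbor Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-level clipping makes contrastive learning differentially private (DP) by splitting each batch into small groups and clipping each group's gradient to norm $C$. It has two costs. The groups are random, so they rarely contain hard negatives, and the noise is calibrated to $2C$, twice as much as in DP-SGD. Li et al., who introduced the method, left open whether similar records can be grouped privately.

We show that both costs can be removed at once. For an arbitrary similarity function, we give a near-quadratic-time algorithm that forms disjoint groups of average size about $S$. Almost every record leads a group or joins one of its $\widetilde O(S\sigma^2)$ nearest neighbors, not counting a small set of hubs, where $\sigma$ is the noise multiplier of DP-SGD. Noise of scale $(1+o(1))C\sigma$ suffices. There is no assumption on the data and no dependence on the embedding dimension. The key property is *erasability*: once a record's whole group is deleted, the remaining groups look as if the record had never been present.

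We also prove matching lower bounds. No grouping rule can use noise below $(1-o(1))C\sigma$, and a rule that reaches neighbors of rank $o(S\sigma^2)$ needs $(2-o(1))C\sigma$. A simple special case already reduces the noise from $1.58C$ to $0.81C$ in a configuration reported by Li et al.

## 1. Introduction

Contrastive learning trains an encoder by comparing each record with others. Comparisons with similar records, called hard negatives, are especially informative, and non-private systems mine nearest neighbors or build batches from clusters to obtain them [1], [2]. Under differential privacy [3], each comparison is also a route by which one record affects another's gradient.

Existing private methods clip the whole batch gradient [4] or pairwise similarity gradients [5]. Li et al. [6] obtain much better accuracy with DP-GCL, which assigns records to random groups and both compares and clips within each group. An added record replaces one clipped gradient by another, giving sensitivity $2C$. They observe that grouping similar records could supply harder negatives, but that an added record could then move others between groups, and they leave this problem open. Hashing records to public cells avoids such moves. In high dimension, however, cells small enough to isolate a group usually separate near neighbors [7].

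We show that records may be allowed to move. What matters is whether the moves can be detected, and a randomized grouping can conceal them. The same randomness can also conceal the loss of the group that the new record modified. The gradient noise then has to hide only one added vector of norm $C$.

We realize this idea in *Erasable Neighbor Grouping* (ENG), which has two modules. The *Noisy Neighbor Graph* links records greedily in order of similarity and enforces degree limits through noisy counters. *Non-competing Pivot Assignment* turns this graph into disjoint groups, in such a way that deleting a group reassigns nobody.

**Contributions.** Our results are as follows.

- We define erasable grouping rules and show that they inherit the privacy accounting of DP-SGD with noise calibrated to $C$ (Theorem 3.3). This removes the factor two from microbatch clipping for any group loss (Theorem 3.1).
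- We solve private data-dependent grouping for every similarity function (Theorem 5.1). In every metric space, this yields groups whose member-to-pivot distances are mostly within twice a nearest-neighbor radius (Corollary 5.2).
- We prove that the noise is optimal, including its leading constant, and that the neighbor rank at which it is achieved is optimal up to logarithmic factors (Theorems 5.3 and 5.4).

## 2. Background

### 2.1. Differential Privacy

Two datasets are adjacent if one is obtained by adding a record to the other. A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,Q$ on adjacent datasets satisfy $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$.

Write $P\approx_\mu Q$ if one randomized map sends $\mathcal N(\mu,1)$ to $P$ and $\mathcal N(0,1)$ to $Q$. This is Gaussian DP for the pair [8]. The relation is symmetric, remains true when $\mu$ increases, and has two standard properties.

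- **(G1)** It is preserved by common post-processing and by mixing pairs with common weights.
- **(G2)** If the first stages of two processes are $\approx_{\mu_1}$, and their second stages are $\approx_{\mu_2}$ given every first-stage outcome, then the processes are $\approx_{\sqrt{\mu_1^2+\mu_2^2}}$.

Write $P\approx_{\mu,\beta}Q$ if $P$ is within total variation distance $\beta$ of some $\widetilde P\approx_\mu Q$. We use the same notation for random variables. The standard normal distribution function is $\Phi$.

DP-SGD [9] with sampling rate $q$, noise multiplier $\sigma$ and $T$ iterations is analyzed through the $T$-fold products of
$$\mathcal N(0,\sigma^2)\quad\text{and}\quad(1-q)\mathcal N(0,\sigma^2)+q\mathcal N(1,\sigma^2).\tag{1}$$
We call $(\epsilon,\delta)$ *valid for* $(q,\sigma,T)$ if these products satisfy the DP inequality in both directions. Standard accountants return such pairs [10].

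### 2.2. DP Contrastive Learning with Groups

A record is one positive pair. Records carry distinct identifiers in $\{1,\dots,N\}$, where $N\ge2$ is public. A *grouping rule* $\mathcal A$ maps a batch $\mathcal B$ to a random family of disjoint groups. It may leave some records out, and it may designate one record in each group as the *pivot*.

Each iteration draws $\mathcal B$ by Poisson sampling and releases
$$Y(\mathcal B)=\sum_{G\in\mathcal A(\mathcal B)}g(G)+\mathcal N(0,C^2\sigma_1^2\mathbb I),\qquad\|g(G)\|_2\le C.\tag{2}$$
The model update is a function of these releases and public constants. The function $g$ is arbitrary, and both $g$ and $\mathcal A$ may depend on earlier releases. Random augmentations are covered by conditioning on their seeds. DP-GCL uses uniform random group labels, the clipped group-local InfoNCE gradient, and $\sigma_1=2\sigma$.

A *similarity* $s(u,w)$ is any function of two records and public information, such as their cosine similarity under the current encoder. It need not be symmetric. Its values lie in a public set of at most $2^b$ numbers, as they do in $b$-bit arithmetic.

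### 2.3. Threat Model

As in [6], the curator is trusted. The adversary sees every noisy update and may know all other records. The batches, similarities and groups stay with the curator.

## 3. Methodology

### 3.1. Motivation

**C.1: Limiting displacement.** A hub can be the nearest neighbor of every record in the batch. A degree limit bounds its direct influence, but the displaced records displace others, and the resulting chain can cross the whole batch.

**C.2: Paying for one gradient.** Even without displacement, inserting $v$ into a group $G$ both adds $g(G\cup\{v\})$ and removes $g(G)$. Hiding the removal with gradient noise doubles the noise in every coordinate of the model.

We address both challenges with randomness in the grouping, whose cost does not depend on the size of the model.

### 3.2. Erasable Grouping

**Definition 3.1.** A rule $\mathcal A$ is *$(\mu,\beta)$-erasable* if, for every batch $\mathcal B$ and additional record $v$, one can delete at most one group from $\mathcal A(\mathcal B\cup\{v\})$ so that the remaining family $M^\circ$ satisfies
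$$M^\circ\approx_{\mu,\beta}\mathcal A(\mathcal B).$$
The deletion may be randomized. It occurs only in the analysis.

Our first example needs little machinery. Assign each record to a cell using only that record and public information. A single cell is allowed. In a cell with $m$ records, draw
$$X=m/S-a+\mathcal N(0,\nu^2),$$
and output $\min\{\lfloor X\rfloor_+,\lfloor m/S\rfloor\}$ uniformly random disjoint groups of size $S$.

**Theorem 3.1.** *This rule is $(1/\nu,\Phi(-a/\nu))$-erasable.*

Deleting one group leaves a uniform family with one group fewer, and the noise in $X$ hides that difference. All proofs are in Appendix A.

### 3.3. Noisy Neighbor Graph

ENG has a target group size $S\ge4$, an integer hub limit $2\le\lambda\le S/2$, a tolerance $0<\eta\le1/8$, an integer degree $k$, and a parameter $0<\mu\le1$. Put
$$h=\lceil b+2\log_2N\rceil+1,\qquad\rho^2=8h\lambda k/\mu^2.$$

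List all triples (similarity value, identifier, identifier) in decreasing order of value, with a fixed order on ties. Pad the list to $2^{h-1}$ *slots*. An ordered pair $(u,w)$ occupies the slot given by $s(u,w)$ and the two identifiers. Its slot therefore does not depend on any other record.

Every record has an out-counter and an in-counter for its accepted arcs. These are binary-tree counters [11], [12]. For each dyadic interval of slots, a counter stores its number of arcs in that interval plus independent $\mathcal N(0,\rho^2)$ noise. Its *reading* at a slot is the sum of the at most $h$ stored values in the dyadic decomposition of all earlier slots.

We scan the ordered pairs of distinct records in slot order. The arc $u\to w$ is accepted if
$$\text{out-reading of }u<(1-\eta)k\quad\text{and}\quad\text{in-reading of }w<(\lambda-\eta)k.\tag{3}$$
Let $\mathrm{Out}(u)$ be the set of records to which $u$ has an arc.

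An added record stops receiving arcs once its own counters fill, so it touches few other counters. Given the stored values of the other records, all arcs among those records are determined. Thus any displacement chain is a post-processing of noisy counts. This resolves C.1.

### 3.4. Non-competing Pivot Assignment

Let $\hat d_w$ be the final in-reading of $w$ plus $\eta k$, truncated to $[\eta k,\lambda k]$. Define
$$p_w=\frac{\hat d_w}{kS}\le\frac12,\qquad y_w=\frac{(1-\eta)S}{\hat d_w},\qquad\text{so that}\quad p_wy_w=\frac{1-\eta}{k}.\tag{4}$$
Independently, each record $w$ becomes a *pivot* with probability $p_w$, *idle* with probability $\eta$, and a *member* otherwise. Set
$$L_u=\sum_{w\in\mathrm{Out}(u)}y_w\mathbf 1[w\text{ is a pivot}].$$
A member $u$ with $L_u\le1$ joins at most one pivot, choosing pivot $w\in\mathrm{Out}(u)$ with probability $y_w$. It is left out with probability $1-L_u$. Idle records and members with $L_u>1$ are also left out. A group consists of a pivot and the members that joined it.

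The probabilities $y_w$ are deliberately not normalized. If a pivot becomes idle, its members are left out and every other group keeps its distribution. A record has many possible pivots, so turning one of them idle is hard to detect. This resolves C.2.

**Algorithm 1: One training iteration with ENG**

1. Poisson-sample a batch and compute its similarities.
2. Build the graph by (3), sampling counter noise when first needed.
3. Draw the roles and form the groups using (4).
4. Clip each group's gradient, release (2), and update the model.

Given the similarities of $n$ records, steps 2 and 3 take $O(n^2h)$ arithmetic and sampling operations.

### 3.5. Privacy Analysis

Throughout, $c$ denotes a sufficiently large absolute constant, $0<\beta\le\eta/S$, and $\Lambda=\log(N/\beta)$.

**Theorem 3.2 (Erasability of ENG).** *For every similarity, ENG is $(\mu,\beta)$-erasable if*
$$k\ge c\Lambda\left(\frac{\lambda h^2}{\eta^2\mu^2}+\frac S{\eta^3}+\frac S{\eta\mu^2}\right).\tag{5}$$
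*Without the last term, the conclusion holds in a weak form, in which one group may be either deleted or replaced.*

**Theorem 3.3 (End-to-End Privacy).** *Suppose that each iteration uses a $(\mu,\beta)$-erasable rule and that $\sigma_1^{-2}+\mu^2\le\sigma^{-2}$. Then*
$$Y(\mathcal B\cup\{v\})\approx_{1/\sigma,\beta}Y(\mathcal B)\qquad\text{for all }\mathcal B,v,g.\tag{6}$$
*If $(\epsilon,\delta)$ is valid for $(q,\sigma,T)$, training is $(\epsilon,\delta+e^\epsilon Tq\beta)$-DP. For the weak form, the same holds when $4\sigma_1^{-2}+\mu^2\le\sigma^{-2}$.*

Subsampling amplifies the privacy of the grouping together with that of the gradient. Neighbors can therefore be mined afresh with the current model at every iteration.

## 4. Evaluation Setup

We measure the quality of a grouping by neighbor rank. Some hubs must be discounted: if all records have the same few favorites, they cannot all join those favorites in small disjoint groups. For $Z\subseteq\mathcal B$, the *$Z$-rank* of $w$ for $u$ is
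$$1+\bigl|\{w'\in\mathcal B\setminus(Z\cup\{u\}):s(u,w')>s(u,w)\}\bigr|.$$
A record is *served* if it is a pivot or if its pivot has $Z$-rank at most $k$ for it.

**Definition 4.1.** A rule is *$(k,\eta)$-accurate* on a batch of $n$ records if it forms at most $2n/S$ groups in expectation and, for some random set $Z$ with $|Z|\le2n/\lambda$, the expected number of unserved records is at most $\eta n$.

For comparison, under $n/S$ uniform random labels, a record shares a group with one of its $k$ nearest neighbors with probability at most $kS/n$.

## 5. Results Analysis

| Grouping rule | Neighbor rank | Noise scale $C\sigma_1$ |
|---|---|---|
| DP-GCL [6] | random groups | $2C\sigma$ |
| ENG | $\widetilde O(S\sigma^2)$ | $(1+\eta)C\sigma$ |
| ENG | $\widetilde O(S+\lambda\sigma^2)$ | $2(1+\eta)C\sigma$ |
| Any rule grouping almost all records | any | $\ge(1-o(1))C\sigma$ |
| Any accurate rule | $o(S\sigma^2)$ | $\ge(2-o(1))C\sigma$ |

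*Table 1. The notation $\widetilde O$ hides the factor $h^2\Lambda/\eta^3$. The last row is asymptotic in $S,\lambda,\sigma$ and $1/\eta$.*

### 5.1. Overall Guarantee

**Theorem 5.1 (Main Result).** *Let $\sigma\ge1/2$, and run Algorithm 1 with*
$$\mu=\sqrt\eta/\sigma,\qquad k\ge cS\sigma^2h^2\Lambda/\eta^3,\qquad\sigma_1=(1+\eta)\sigma.$$
*For every similarity and every group loss, the privacy conclusions of Theorem 3.3 hold.*

*On every batch of $n\ge4k$ records, with probability at least $1-\beta$ the first module determines a set $Z$ of size at most $n/(\lambda-2\eta)$ such that, over the randomness of the second module:*

1. *each record is served with probability at least $1-5\eta$;*
2. *the expected number of groups is between $(1-2\eta)n/S$ and $(1+2\eta)n/S$;*
3. *given that a record is a pivot, its group has expected size at most $S+1$.*

*In particular, ENG is $(k,6\eta)$-accurate. With $\sigma_1=2(1+\eta)\sigma$, all conclusions hold for $k\ge c(S+\lambda\sigma^2h^2)\Lambda/\eta^3$.*

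The triangle inequality lets us remove $Z$ from the benchmark. Let $r_j(u)$ be the distance from $u$ to its $j$-th nearest other record in the entire batch.

**Corollary 5.2.** *Suppose in Theorem 5.1 that $-s$ is a metric. For all but $2|Z|$ records $u$, with probability at least $1-5\eta$, either $u$ is a pivot or its pivot is within distance $2r_{2k}(u)$.*

A bounded real-valued metric can first be rounded up to a fine uniform grid, which preserves the triangle inequality.

**A concrete setting.** For PEDES at $\epsilon=10$, Li et al. use expected batch size 8,192, $S=16$, $T=240$ and $\sigma=0.79$. This gives 512 groups and noise $1.58C$. Theorem 3.1 with one cell, $\nu=4$ and $a=32$ gives at least 478 groups in expectation and noise $0.806C$. The increase in $\delta$ is below $10^{-9}$. The ratio of group count to noise, which sets the signal-to-noise ceiling in [6], improves by a factor of 1.83.

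### 5.2. Optimality

The following bounds apply to all rules with the per-batch guarantee (6). The rules need not be erasable or efficient.

**Theorem 5.3.** *If (6) holds and some record of some batch is grouped with probability at least $1-\eta$, then*
$$(1-\eta)\left(\Phi(1/\sigma_1)-\tfrac12\right)\le\Phi(1/\sigma)-\tfrac12+\beta.$$
*For fixed $\sigma$, this gives $\sigma_1\ge(1-o(1))\sigma$ as $\eta,\beta\to0$.*

**Theorem 5.4.** *Let $\sigma\ge1$, let $m\ge8(k+S)/\eta$ be an integer, and let $N\ge2m$ and $\beta\le\eta^2/(m+\sigma)^2$. There is a record universe with a $\{0,1\}$-valued similarity on which the following holds. Every rule that satisfies (6) and is $(k,\eta)$-accurate on all batches of sizes $2m-1$ and $2m$ has*
$$\sigma_1^2\ge(2-\gamma)_+^2\sigma^2-34-\frac{32k}S,\qquad\gamma=O\!\left(\eta+\frac1\lambda+\frac1{\sqrt S}\right).$$

About $k/S$ groups are led by a record's neighbors, and their random fluctuation is of order $\sqrt{k/S}$. It can hide a missing group only when it is comparable to $\sigma$. Thus, up to logarithmic factors, $S\sigma^2$ is the rank at which the best noise constant drops from two to one.

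## 6. Discussion and Limitations

**Size of the neighborhood.** The rank in Theorem 5.1 is polylogarithmic in $N$, but our constants and logarithms make it too large for batches of a few thousand records. Theorem 5.1 is an asymptotic result. Theorem 3.1 is the one that applies at present batch sizes.

**Scope of the utility analysis.** We prove guarantees on group quality and noise, and we report no training experiments. Hard negatives change the training objective, so their effect on accuracy depends on the task. Without a metric, we control similarity to the pivot only.

**Scope of the lower bounds.** They concern the release (2), with a guarantee for every batch and every bounded $g$, which may depend on the pivot. A mechanism tailored to one loss could do better. We do not determine the best noise for ranks below the third row of Table 1.

## 7. Related Work

### 7.1. Private Contrastive Learning

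The group-local objective, its clipping and the question of data-dependent grouping come from Li et al. [6]. Earlier methods keep batch-wide comparisons [4], [5]. FaceDiP [13] applies group clipping to identities and assigns them by a public hash so that no identity moves another.

### 7.2. Group Clipping

Microbatch clipping appears in [14], and its $2C$ sensitivity is discussed in [15]. Theorem 3.1 is related in spirit to Lebeda's use of one shared noise variable to nearly halve the noise for counting queries [16]. Comparing distributions after a bounded shift is the idea behind shifted Rényi divergence [17]. In Definition 3.1, the shift is the deletion of a group.

### 7.3. Private and Stable Matching

The closest precedent for our first module is the auction of Hsu et al. [18], which uses noisy counters to allocate public goods to private bidders under joint DP. Here each record is both a bidder and a good, and its existence in either role is private. Our second module produces small disjoint groups from the resulting large-capacity allocation.

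Work on multi-user examples and node privacy bounds contributions in a given graph or hypergraph [19]–[21]. Low-sensitivity matching bounds the expected change in the output [22]. Our rule may change many groups, and it conceals all changes but one. The proof of Theorem 5.4 adapts the fingerprinting argument of Dwork et al. [23].

## 8. Conclusion

Similar records can be grouped privately under any similarity, with asymptotically half the noise previously used for random groups. Randomness in the grouping hides a record's effect on other groups, leaving the gradient noise to hide only its own. The resulting noise is optimal, and the neighbor rank is optimal up to logarithmic factors.

## Appendix A. Proofs

We begin with two known facts.

**Lemma A.1** (see [24]). *Under $Q$, let the coordinates of a finite sequence be $a_i+\rho\zeta_i$. Under $P$, let them be $a_i+b_i+\rho\zeta_i$. Here the $\zeta_i$ are independent standard normals, and $a_i,b_i$ are functions of the preceding coordinates. If $\sum_ib_i^2\le\mu^2\rho^2$ on every path, then $P\approx_\mu Q$.*

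*Proof.* Append a coordinate that makes the inequality an equality. Under $Q$, the log-likelihood ratio is $X-\mu^2/2$, where $X=\sum_ib_i\zeta_i/\rho$. Iterated conditioning gives $\mathbb E\,e^{xX-x^2\mu^2/2}=1$ for all real $x$, so $X\sim\mathcal N(0,\mu^2)$. The pair therefore has the same testing trade-off as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$, which gives $\approx_\mu$ by Blackwell's theorem [8]. Discard the appended coordinate. ∎

**Lemma A.2.** *If $e^{-\epsilon}\le dP/dQ\le e^\epsilon$ and $\epsilon\le1/2$, then $P\approx_{2\epsilon}Q$.*

*Proof.* The pair is a post-processing of binary randomized response with success probability $e^\epsilon/(1+e^\epsilon)$ [25]. This probability is at most $1/2+\epsilon/4\le\Phi(\epsilon)$. Randomized response is therefore a post-processing of the sign of $\mathcal N(\pm\epsilon,1)$. ∎

### Proof of Theorem 3.1

Only the cell of $v$ matters. Suppose it has $m$ other records, and write $X'=(m+1)/S-a+\zeta$ for its draw when $v$ is present. Delete the group containing $v$. If $v$ is ungrouped, delete a uniformly random group of the cell, if there is one.

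If $\zeta\le a$, then $X'\le(m+1)/S$ and $X'-1\le m/S$. Exactly $\lfloor X'-1\rfloor_+$ groups remain. Given $X'$, their law is invariant under permutations of the $m$ other records, so it is uniform.

Except with probability $\Phi(-a/\nu)$, the result is thus the rule on $\mathcal B$ run with $X'-1$ in place of $X$. These two Gaussians have variance $\nu^2$ and means differing by $1-1/S$. Apply (G1). ∎

### Estimates for ENG

Call a reading *accurate* if its error is at most $\eta k$. We take both readings in (3) for every pair, so at most $3N^2$ readings are used, at slots determined by the batch. Each error is a centered Gaussian of variance at most $h\rho^2$. By the first term of (5),
$$\Pr[\text{some reading is inaccurate}]\le6N^2\exp\left(-\frac{\eta^2\mu^2k}{16h^2\lambda}\right)\le\frac\beta4.\tag{7}$$

If a record's own readings are accurate, (3) allows it a new outgoing arc only while it has fewer than $k$, and a new incoming arc only while it has fewer than $\lambda k$. Its degrees therefore satisfy
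$$\text{out-degree}\le k,\qquad\text{in-degree}\le\lambda k,\tag{8}$$
whatever the other counters store.

Put $\bar y=S/(\eta k)$, so $y_w\le\bar y\le\eta/2$. By Bernstein's inequality, a sum $L$ of independent variables in $[0,\bar y]$ with mean at most one satisfies
$$\Pr[|L-\mathbb EL|>t]\le2e^{-t^2/(3\bar y)}\qquad(0<t\le1).\tag{9}$$
If $|\mathrm{Out}(u)|\le k$, then $\mathbb EL_u\le1-\eta$ by (4). The second term of (5) then gives
$$\Pr[L_u>1-\eta/2]\le\beta/(4N).\tag{10}$$

### Proof of Theorem 3.2

Let $M^\circ$ be the output on $\mathcal B\cup\{v\}$ after deleting the group of $v$, if there is one.

**Step 1: the counters.** Let $\Theta$ contain all stored counter values of records in $\mathcal B$, including those never read. Let $\omega$ be the noise in the counters of $v$. In both executions, the arcs within $\mathcal B$ and the numbers $(p_w,y_w)_{w\in\mathcal B}$ are the same functions of $\Theta$.

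Fix an $\omega$ for which the readings of $v$ are accurate. Reveal the entries of $\Theta$ in order of the right endpoints of their intervals. A decision at a slot uses only intervals ending before that slot. Hence the true count of each entry is determined by earlier entries and $\omega$. It equals $a_i$ without $v$ and $a_i+b_i$ with $v$, where $a_i$ counts arcs within $\mathcal B$ and $b_i$ counts arcs incident to $v$.

By (8), there are at most $(1+\lambda)k\le2\lambda k$ arcs incident to $v$ on every path. They affect distinct counters of $\mathcal B$, and each adds one to $h$ entries. Thus
$$\sum_ib_i^2\le2h\lambda k=(\mu/2)^2\rho^2.$$
By Lemma A.1, the two laws of $\Theta$ are $\approx_{\mu/2}$.

**Step 2: deleting a group changes one role.** Condition on $(\Theta,\omega)$ for which all out-degrees are at most $k$. Let $Q$ be the product law of the roles on $\mathcal B$. For a role vector $r$, let $\mathcal K(r)$ be the law of the groups formed on $\mathcal B$. Both $Q$ and $\mathcal K$ depend only on $\Theta$.

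In the execution with $v$, let $R\sim Q$ be the roles on $\mathcal B$. If $v$ is a member and joins $w$, obtain $R^\circ$ from $R$ by making $w$ idle. Otherwise put $R^\circ=R$.

Condition on all roles and on the choice made by $v$, and suppose that every $L_u\le1$. The other members choose independently, and each remaining pivot $w'\in\mathrm{Out}(u)$ is chosen with probability $y_{w'}$. Members that chose the deleted pivot are left out of $M^\circ$. Removing a pivot cannot increase any $L_u$. Hence $M^\circ$ has law $\mathcal K(R^\circ)$. This includes the case where $v$ is itself the deleted pivot. By (10), the assumption on the $L_u$ fails with probability at most $\beta/4$.

**Step 3: the changed role is hidden.** Let $\alpha=1-\eta-p_v$ be the probability that $v$ is a member. The event $R^\circ=r$ occurs in two ways. Either $R=r$ and $v$ joins nobody, or an idle record of $r$ was a pivot in $R$ and $v$ joined it. The density of $R^\circ$ with respect to $Q$ is therefore
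$$f(r)=1-\alpha L_v(r)\mathbf 1[L_v(r)\le1]+\alpha\!\!\sum_{\substack{w\in\mathrm{Out}(v)\\r_w=\text{idle}}}\!\!\frac{p_wy_w}{\eta}\mathbf 1[L_v(r)+y_w\le1].$$

Define
$$L'(r)=\sum_{w\in\mathrm{Out}(v)}\frac{p_wy_w}\eta\mathbf 1[r_w=\text{idle}].$$
Under $Q$, the sums $L_v$ and $L'$ have the same mean, which is at most $1-\eta$. Their summands lie in $[0,\bar y]$. Also $L'\le1/\eta$, so $|f-1|\le1/\eta$ everywhere.

Put $t=\min\{\eta/2,\mu/32\}$, and let $\mathcal T$ be the event that both sums are within $t$ of their mean. By (5) and (9), $Q(\mathcal T^c)\le\eta\beta/2$. On $\mathcal T$ we have $L_v+\bar y\le1$, so all indicators in $f$ equal one and
$$|f-1|=\alpha|L'-L_v|\le2t.$$

Set
$$\tilde f=1+(f-1)\mathbf 1_{\mathcal T}-\mathbb E_Q[(f-1)\mathbf 1_{\mathcal T}].$$
This is a density with $|\tilde f-1|\le4t\le\mu/8$. It lies between $e^{-\mu/4}$ and $e^{\mu/4}$, so $\tilde fQ\approx_{\mu/2}Q$ by Lemma A.2. Since $\mathbb E_Q(f-1)=0$, the total variation distance between $fQ$ and $\tilde fQ$ is at most
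$$\mathbb E_Q[|f-1|\mathbf 1_{\mathcal T^c}]\le\beta/2.$$

**Step 4: composition.** Define an ideal process as follows. Draw $\omega$. If a reading of $v$ is inaccurate, output an independent sample of $\mathcal A(\mathcal B)$. Otherwise draw $\Theta$ as in the execution with $v$. Draw the roles from $\tilde fQ$ if all out-degrees are at most $k$, and from $Q$ if not. Then apply $\mathcal K$.

By Steps 1 and 3, (G1) and (G2), the ideal output is $\approx_\mu\mathcal A(\mathcal B)$. By (7) and Steps 2 and 3, its total variation distance from $M^\circ$ is at most $\beta/4+\beta/4+\beta/2=\beta$.

For the weak form, delete the group of $v$ if $v$ is a pivot, and otherwise remove only $v$ from its group. Step 2 then holds with $R^\circ=R$. Step 3, the only use of the last term of (5), is unnecessary. ∎

### Proof of Theorem 3.3

Fix the earlier releases. Couple $M^\circ$ with a family $\widetilde M\approx_\mu\mathcal A(\mathcal B)$ so that they agree with probability at least $1-\beta$. When they agree and a group $G$ was deleted, put $\Delta=g(G)$. Otherwise put $\Delta=0$. Define
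$$\widetilde Y=\sum_{G\in\widetilde M}g(G)+\Delta+\mathcal N(0,C^2\sigma_1^2\mathbb I).$$
Its law is within $\beta$ of that of $Y(\mathcal B\cup\{v\})$. Given $\widetilde M$, it is a mixture of Gaussians whose means are within $C$ of $\sum_{G\in\widetilde M}g(G)$. Thus (G1) and (G2) give $\widetilde Y\approx_{1/\sigma}Y(\mathcal B)$, proving (6). In the weak form, $\Delta$ may be a difference of two clipped gradients, so $\|\Delta\|_2\le2C$.

Now compare training on $\mathcal D$ and $\mathcal D\cup\{v\}$. In the second execution, replace the release by $\widetilde Y$ whenever $v$ is sampled. This changes the transcript law by at most $Tq\beta$ in total variation.

For each history and each sampled $\mathcal B\subseteq\mathcal D$, one randomized map sends $\mathcal N(0,\sigma^2)$ to $Y(\mathcal B)$ and $\mathcal N(1,\sigma^2)$ to $\widetilde Y$. Averaging over $\mathcal B$, the two releases are a common post-processing of the pair (1). By induction, the two transcripts are a common post-processing of its $T$-fold products. They therefore satisfy the $(\epsilon,\delta)$ inequality in both directions. Undoing the replacement adds at most $e^\epsilon Tq\beta$ to $\delta$. ∎

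### Proof of Theorem 5.1

The two choices of $k$ imply (5) with and without its last term, respectively. Since $(1+\eta)^{-2}+\eta\le1$, privacy follows from Theorems 3.2 and 3.3.

For utility, condition on a first module in which all readings are accurate. Let $d_w$ be the in-degree of $w$, and put
$$Z=\{w:d_w\ge(\lambda-2\eta)k\}.$$
There are at most $nk$ arcs, so $|Z|\le n/(\lambda-2\eta)\le4n/7$.

A record outside $Z$ always passes the in-test in (3). A record $u$ passes the out-test while it has fewer than $(1-2\eta)k$ arcs. Until then, it accepts every candidate outside $Z$. There are at least $3n/7-1\ge k$ such candidates. Hence $u$ obtains at least $\lceil(1-2\eta)k\rceil$ arcs, and the first $\lceil(1-2\eta)k\rceil$ of them have $Z$-rank at most $k$.

Conditioning on one record being a pivot increases $L_u$ by at most $\bar y\le\eta/2$. By (10), the conditional probability that $L_u\le1$ is therefore at least $1-\eta$. By (4), a member is served with probability at least
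$$(1-2\eta)k\cdot\frac{1-\eta}k\cdot(1-\eta)\ge1-4\eta.$$
Pivots are served and a record is idle with probability $\eta$. This proves item 1.

Accuracy of the readings and (8) give $d_w\le\hat d_w\le d_w+2\eta k$. Also $(1-2\eta)nk\le\sum_wd_w\le nk$. Summing $p_w$ proves item 2. Pivot $w$ attracts at most $d_wy_w\le S$ members in expectation, proving item 3.

If some reading is inaccurate, take $Z=\varnothing$. This event adds at most $\beta n\le\eta n/S$ to the expected numbers of groups and unserved records. Hence ENG is $(k,6\eta)$-accurate. ∎

### Proof of Corollary 5.2

Call $u\notin Z$ *bad* if fewer than $k$ other records outside $Z$ lie within distance $2r_{2k}(u)$. If $u\notin Z$ is not bad, every record of $Z$-rank at most $k$ lies within this distance.

A bad $u$ has more than $k$ records of $Z$ within distance $r_{2k}(u)$. Charge $u$ to each of them. No $z\in Z$ is charged by $k+1$ bad records. Otherwise, the one with the largest $r_{2k}$ would have the other $k$ within distance $2r_{2k}$, by the triangle inequality. Thus at most $|Z|$ records are bad. Exclude them and the records of $Z$, and apply item 1 of Theorem 5.1. ∎

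### Proof of Theorem 5.3

Let $v$ be the record, let $\mathcal B\cup\{v\}$ be the batch, and take the scalar function $g(G)=C\mathbf 1[v\in G]$. On $\mathcal B$, the event $Y>0$ has probability $1/2$. By (6) and the Neyman–Pearson lemma, its probability on $\mathcal B\cup\{v\}$ is at most $\Phi(1/\sigma)+\beta$. That probability is at least $\frac12+(1-\eta)(\Phi(1/\sigma_1)-\frac12)$. ∎

### Proof of Theorem 5.4

Take $C=1$. We may assume $\sigma_1\le2\sigma$.

**Step 1: the instance.** Put $\kappa=4(k+S)$. The batch contains a set $W$ of $m$ *candidates* and $m$ *anchors*. Each anchor $u$ carries a list $A_u\subseteq W$. Set $s(u,w)=1$ if $w\in A_u$, and set all other similarities to zero.

Independently for $w\in W$, draw $z_w$ with density $\phi(z)=30z^2(1-z)^2$ on $[0,1]$, and let
$$\pi_w=(1+z_w)\kappa/m\le\eta.$$
Given $\pi$, include $w$ in each list independently with probability $\pi_w$. Let $d_w$ be the number of lists containing $w$. Choose an anchor $v$ uniformly, and let $\mathcal B$ be the batch without $v$.

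Put $\xi_w=\mathbf 1[w\in A_v]-\pi_w$ for candidates and $\xi_w=0$ for anchors. Define
$$g(G)=\begin{cases}1,&v\in G,\\-\xi_{\mathrm{pivot}(G)},&v\notin G.\end{cases}$$
Let $F$ and $F'$ be the noiseless sums on $\mathcal B$ and $\mathcal B\cup\{v\}$. Let $X_w$ and $X'_w$ indicate that $w$ is a pivot in these executions. All expectations include the random instance. Accuracy bounds both $\sum_w\mathbb EX_w$ and $\sum_w\mathbb EX'_w$ by $4m/S$.

**Step 2: the sum without $v$.** Given $\pi$, the $\xi_w$ are independent, centered and independent of the execution on $\mathcal B$. Since $F=-\sum_wX_w\xi_w$,
$$\mathbb EF=0,\qquad\mathbb EF^2\le\frac{2\kappa}m\cdot\frac{4m}S=32\left(1+\frac kS\right).\tag{11}$$

**Step 3: adding $v$ creates few pivots in its list.** Differentiating the Bernoulli likelihood gives
$$\mathbb E[X'_w(d_w-m\pi_w)\mid\pi_w]=\pi_w(1-\pi_w)\frac{d}{d\pi_w}\mathbb E[X'_w\mid\pi_w].$$
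The prior density vanishes at both endpoints. Integration by parts yields
$$\mathbb E[X'_w(d_w-m\pi_w)]=-\mathbb E[X'_w\psi_w],\qquad\psi_w=1-2\pi_w+(1-\pi_w)(1+z_w)\frac{\phi'(z_w)}{\phi(z_w)}.$$
Since $\int_0^1(\phi')^2/\phi=40$, we have $(\mathbb E\psi_w^2)^{1/2}\le1+2\sqrt{40}\le14$. Averaging over $v$ and applying Cauchy–Schwarz twice,
$$\mathbb E\sum_wX'_w\xi_w=\frac1m\sum_{w\in W}\mathbb E[X'_w(d_w-m\pi_w)]\le\frac{14}m\sum_{w\in W}\sqrt{\mathbb EX'_w}\le\frac{28}{\sqrt S}.\tag{12}$$

**Step 4: $v$ usually joins a pivot in its list.** Given $\pi$, a list has mean size at least $\kappa$ and variance at most its mean. By Chebyshev's inequality, it has fewer than $\kappa/2$ entries with probability at most $4/\kappa\le1/S$.

The set $Z$ from Definition 4.1 has size at most $4m/\lambda$. However it depends on the batch,
$$\mathbb E\sum_{w\in Z\cap W}d_w\le\frac{8\kappa m}\lambda+\sum_{w\in W}\mathbb E(d_w-2\kappa)_+\le\frac{8\kappa m}\lambda+m\sqrt{2\kappa}.$$
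So the expected fraction of anchors with more than $\kappa/4$ list entries in $Z$ is $O(1/\lambda+1/\sqrt S)$.

Every remaining anchor has at least $\kappa/4>k$ list entries outside $Z$. For such an anchor, any record outside its list has $Z$-rank greater than $k$. In expectation, at most $2\eta m$ anchors are unserved and at most $4m/S$ are pivots. Let $J$ be the event that $v$ joins a pivot in $A_v$. We obtain
$$\Pr[J]\ge1-O(\eta+1/\lambda+1/\sqrt S).$$

If $v$ is grouped, its group contributes $1+\xi_{\mathrm{pivot}}$ more to $F'$ than to $-\sum_wX'_w\xi_w$. This difference is nonnegative, and on $J$ it is at least $2-\eta$. By (12),
$$\mathbb EF'\ge2-O(\eta+1/\lambda+1/\sqrt S).\tag{13}$$

**Step 5: privacy limits the change in mean.** Let $Y$ and $Y'$ be the noisy sums. Mixing (6) over the random instance gives a variable $\widetilde Y\approx_{1/\sigma}Y$ within total variation distance $\beta$ of $Y'$. By data processing,
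$$\chi^2(\widetilde Y\,\|\,Y)\le e^{1/\sigma^2}-1.$$

We have $|F|,|F'|\le2m$. Therefore $\mathbb E(Y')^2=O((m+\sigma)^2)$, and Cauchy–Schwarz gives $\mathbb E\widetilde Y^2\le\sqrt{e\,\mathbb EY^4}=O((m+\sigma)^2)$. Under a maximal coupling,
$$|\mathbb EY'-\mathbb E\widetilde Y|=O(\sqrt\beta\,(m+\sigma))=O(\eta).$$
Thus (13) gives $\mathbb E\widetilde Y\ge2-\gamma$.

Since $\mathbb EY=0$, Cauchy–Schwarz and (11) imply
$$(2-\gamma)_+^2\le\chi^2(\widetilde Y\,\|\,Y)\,\mathbb EY^2\le\left(e^{1/\sigma^2}-1\right)\left(\sigma_1^2+32+\frac{32k}S\right).$$
Finally, $1/(e^x-1)\ge1/x-1/2$ for $x>0$. Rearranging proves the theorem. ∎
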